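# Remembering to Be Conservative: Quickly Learning a CVaR Policy Requires Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Many algorithms for risk-sensitive reinforcement learning return a policy that looks only at the current state. We show that such policies can be much harder to learn, even when they lose nothing in performance. Consider Markov decision processes with $S$ states and $A$ actions in which a stationary policy has the best conditional value at risk (CVaR) of all policies. For a fixed risk level and horizon, sample complexity has a threshold at $\Theta(1/\epsilon)$ states of policy memory. Below it, learning an $\epsilon$-optimal policy can take $\Omega_\epsilon(S^2A)$ samples, while above it $\tilde O_\epsilon(SA)$ suffice. Among rank-dependent criteria, only the mean and the exponential utilities avoid the quadratic cost with bounded memory. We also determine the minimax sample complexity of stationary CVaR policies, with the quadratic term exact up to a universal constant, and show that optimism attains their minimax regret up to logarithms.

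## Introduction

When a policy will be applied to a given patient only once, its average outcome says too little, and one would rather learn a policy with a good lower tail. Data in such applications are scarce, so it matters how much experience this takes.

The standard objective is the CVaR of the return, which is the mean of its worst $\alpha$-fraction. An optimal policy may have to track the reward collected so far (Bäuerle and Ott 2011). Distributional methods often skip this and act on the current state alone (Dabney et al. 2018).

Keramati et al. (2020) ask how quickly such a stationary CVaR policy can be learned in a Markov decision process (MDP). They find that stationary policies do well in their experiments. They also prove that a shift of the return distribution, only logarithmic in the number of states $S$, makes the evaluation of a fixed policy optimistic. This suggests that a number of samples nearly linear in $S$ should suffice, at least when a good stationary policy exists. Later work obtained such rates, but with policies that track their rewards (Wang, Kallus, and Sun 2023; Chen 2026; Chávez and Li 2026).

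In this paper we show that the tracking cannot be dropped, *even when an optimal policy has no use for it*. A learner with subquadratically many samples must return a policy with $\Omega(1/\epsilon)$ memory states. That is about the memory needed to store the accumulated reward to accuracy $\epsilon$. State augmentation is therefore a statistical necessity, and a similar conclusion holds for nearly every rank-dependent risk criterion.

The reason is that memory substitutes for knowledge of the model. An agent that remembers its past rewards can respond to them correctly wherever it goes. An agent that forgets must steer to a part of the MDP where the state reveals them. We show that finding such a part can be as hard as learning the whole transition kernel. Matching upper bounds then give the minimax rate for the stationary problem of Keramati et al.

## Background and Notation

An **MDP** has $S$ states, $A\ge2$ actions, a start state $s_0$, a transition kernel $P$ and a discount factor $\gamma\in(0,1)$. Rewards lie in $[0,1]$ and are drawn from $R(s,a)$ independently of the next state. Let $H=1/(1-\gamma)$ and $D=\lceil\log_AS\rceil$. For $\alpha\in(0,1)$, the CVaR of the return $Z=\sum_t\gamma^tr_t$ of a policy $\pi$ is

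$$J(\pi)=\max_{b\in[0,H]}\Big\{b-\tfrac1\alpha\mathbb E(b-Z)^+\Big\}.\tag{1}$$

Every $b$ with $\mathbb P(Z<b)\le\alpha\le\mathbb P(Z\le b)$ is a maximizer (Rockafellar and Uryasev 2002).

Let $J^\star$ be the supremum of $J$ over all history-dependent policies, and $J^{\rm st}$ its maximum over randomized stationary policies. We call $J^\star-J^{\rm st}$ the *value of memory*. It is at most $(1-\alpha)H$, because $0\le\mathbb EZ-J\le(1-\alpha)H$ and a stationary policy maximizes the mean.

An **$M$-state controller** keeps a memory $\mu_t\in[M]$. It draws $a_t$ given $(s_t,\mu_t)$, and then draws $\mu_{t+1}$ given $(\mu_t,s_t,a_t,r_t,s_{t+1})$. Both rules may depend on $t$, so $M=1$ gives all Markov policies.

A **learner** makes at most $N$ adaptive queries to a generative model, each returning a sample $(r,s')$ for a chosen pair $(s,a)$. It then returns a policy. The learner's own memory and computation are unlimited. Lower bounds in this model also apply to learning from trajectories. Throughout, $C$ denotes a sufficiently large universal constant.

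**Budgets.** We use the state augmentation of Bäuerle and Ott (2011), in a clipped form similar to that of Muni et al. (2026). Given $b_0\in[0,H]$, put

$$\ell_t=(b_t-r_t-\gamma H)^+\in[0,1],\qquad b_{t+1}=\min\{H,\,(b_t-r_t)^+/\gamma\}.\tag{2}$$

For every $z\in[0,H]$,

$$(b_t-r_t-\gamma z)^+=\ell_t+\gamma(b_{t+1}-z)^+.\tag{3}$$

Hence $(b_0-Z)^+=\sum_t\gamma^t\ell_t$, which is an ordinary discounted cost on the pairs $(s,b)$.

We compare next-state laws, and reward laws with CDFs $F_R$ and $F_{R'}$, by

$$h(p,q)^2=\sum_s\big(\sqrt{p(s)}-\sqrt{q(s)}\big)^2,\qquad \bar h(R,R')^2=\int_0^1\big(\sqrt{F_R}-\sqrt{F_{R'}}\big)^2dx.$$

## The Relay Game

Our quadratic lower bounds all come from one game. It has an alphabet $\mathbb Z_k$, $v\ge3$ vertices, $m=16kv$ edges $e=(e_1,\dots,e_d)\in[v]^d$, and a signal strength $\eta\in(0,1]$. We use two variants:

- the *list variant*, with $d=\lceil8\ln2k\rceil$ and $\eta=1$;
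- the *binary variant*, with $k=d=2$ and any $\eta$.

A *pattern* is a coset of $\{(t,\dots,t):t\in\mathbb Z_k\}$ in $\mathbb Z_k^d$. There are $k^{d-1}$ patterns, each with $k$ elements. A *table* assigns a pattern to every edge. There are $I\ge4$ arms, and arm $i$ has a table $(\theta_{i,e})_e$. A play goes as follows.

1. The player picks an arm $i$.
2. Nature draws a uniform edge $e$ and shows the *question* $(e,\theta)$. Here $\theta=\theta_{i,e}$ with probability $\eta$, and otherwise $\theta$ is uniform.
3. The player picks $y\in\theta$.
4. Nature draws $j\in[d]$ and a *context* $c\in\mathbb Z_k$, uniformly and independently. The play moves to the *response state* $(u,w)=(e_j,\,y_j-c)$.
5. The player picks a response $\hat c\in\mathbb Z_k$.

Let $\mathrm{err}=\mathbb P(\hat c\ne c)$. In our MDPs, the context is a reward already received and the response is a lottery. A player who remembers $c$ never needs to err. A player *relays $M$ messages* if, given the past, the law of $\hat c$ depends only on $(u,w)$ and on a variable $\mu$ with $M$ possible values.

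A table is *planted* if there is a labeling $x\in\mathbb Z_k^v$ such that the pattern of every edge $e$ contains $x|_e=(x_{e_1},\dots,x_{e_d})$. The *honest player* takes a planted arm, picks $y=x|_e$ whenever it can, and responds $x_u-w$. It is deterministic and memoryless, and it never errs if $\eta=1$.

Consider lists $L_u\subset\mathbb Z_k$, one per vertex, each of size at most $k/2$. They *cover* an edge $e$ if some $y$ in its pattern has $y_j\in L_{e_j}$ for more than $3d/4$ indices $j$. A table is *frustrated* if no such lists cover more than $3m/4$ edges. A *needle instance* has one planted arm, and all its other arms are frustrated.

An *embedding with rate $\tau$* is an MDP that plays the game at most once. Its arms are state-action pairs. Taking an arm starts step 2 with probability $\tau$, and otherwise leads to a state that is not a question. The tables affect only the draw in step 2.

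Probabilities about a play are conditional on the game being started. In particular, $\pi[i]$ is the conditional probability that policy $\pi$ starts it through arm $i$. This number does not depend on the tables.

## Theoretical Analysis

We first show that a player with little memory must use the planted arm, and that this arm is hard to find. All proofs are in the appendix.

**Proposition 1.** *Consider a needle instance with planted arm $i$.*

*(a) In the list variant with $k=4M$, a player who relays $M$ messages has $\mathrm{err}\ge(1-\pi[i])/32$.*

*(b) In the binary variant, a player who relays one message has $\mathrm{err}\ge(1-\eta)/4+\eta(1-\pi[i])/8$. The honest player has $\mathrm{err}=(1-\eta)/4$.*

**Proposition 2.** *In either variant, the edges can be chosen so that the following holds. Take any embedding with rate $\tau$, and any learner with*

$$N\le\frac{Iv}{128000\,kd^4\tau\eta^2}.$$

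*Then on some needle instance, with planted arm $i$, the output $\hat\pi$ satisfies $\hat\pi[i]>1/2$ with probability at most $1/2$.*

An MDP has room for about $SA$ arms and, for fixed $k$, about $S$ vertices. This gives our main result.

**Theorem 1 (Memory threshold).**

*(a) Let $M\ge1$, $\epsilon\le(1-\alpha)/(20000M)$ and $C_M=(2M)^{C\ln2M}$. Assume $S\ge C_M$ and $H\ge10D$. Suppose a learner returns an $M$-state controller with $J\ge J^\star-\epsilon$, with probability above $1/2$, in every MDP where a deterministic stationary policy attains $J^\star$. Then*

$$N\ge\frac{S^2A}{\alpha\,C_M}.$$

*This holds even if the rewards are deterministic and known.*

*(b) Let $M=\lceil4H^2/\epsilon\rceil+1$. In every MDP, Algorithm 1 with $n\ge32H^6\ln(2SAM/\delta)/(\alpha\epsilon)^2$ samples per pair returns an $M$-state controller with $J\ge J^\star-\epsilon$, with probability at least $1-\delta$.*

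Part (b) uses standard arguments and serves to locate the threshold. For fixed $\alpha$ and $\gamma$, the memory sizes in the two parts differ by a constant factor. The condition $H\ge10D$ lets the agent reach the arms before discounting makes them irrelevant. Similar conditions appear in risk-neutral lower bounds (Jaksch, Ortner, and Auer 2010).

The case $M=1$ covers every method that returns a Markov policy, including CVaR-greedy distributional methods. Whatever its exploration rule, no such method has a worst-case guarantee that is subquadratic in $S$.

Next we ask which other criteria behave this way. Here we use *layered* MDPs without discounting. Each transition moves to the next layer or terminates, and the rewards along every path sum to at most 1. A *rank-dependent criterion* is

$$\rho(Z)=\int_0^1g\big(\mathbb P(Z>x)\big)\,dU(x),$$

where $U$ is continuous and strictly increasing, and $g$ is nondecreasing and absolutely continuous with $g(0)=0$ and $g(1)=1$. This class contains expected utilities, CVaR, spectral risk measures and probability-weighting criteria. Call $U$ *exponential* if it is an affine function of $x$ or of $e^{\lambda x}$ for some $\lambda$.

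**Theorem 2 (Dichotomy).** *Let $\rho$ be rank-dependent, and measure optimality against all policies.*

*(a) Suppose $g$ is the identity and $U$ is exponential. Then, with $L$ layers, an $\epsilon$-optimal stationary policy can be learned with probability $1-\delta$ from $O_\rho(SAL^2\ln(SA/\delta)/\epsilon^2)$ samples.*

*(b) Otherwise, for every $M$ there are $\epsilon>0$ and $C_{\rho,M}$ such that, for all $S\ge C_{\rho,M}$ and $A\ge2$, learning an $\epsilon$-optimal $M$-state controller with probability above $1/2$ requires $S^2A/C_{\rho,M}$ samples. This holds even on MDPs with at most $6D$ layers in which a deterministic stationary policy is optimal.*

So either fast learning needs no memory, or no bounded amount is enough.

We return to discounted CVaR and compute the full rate for stationary policies. It is governed by the value of memory.

**Theorem 3 (Stationary policies).** *Let $0\le G\le(1-\alpha)H$, and consider the MDPs whose value of memory is at most $G$. A learner succeeds if it returns a stationary policy with $J\ge J^{\rm st}-\epsilon$.*

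*(a) Let $\epsilon\le H$ and $\iota=\ln\frac{2SAH^2}{\alpha\epsilon\delta}$. Algorithm 2 succeeds with probability at least $1-\delta$ if*

$$N\ge C\,\frac{SAH^2}{\alpha\epsilon^2}\big(H\iota+S(G+\epsilon)\big).$$

*(b) Let $S\ge450$, $H\ge10D$ and $\epsilon\le10^{-5}(1-\alpha)H$. Success with probability above $1/2$ on all these MDPs requires*

$$N\ge\frac1C\,\frac{SAH^2}{\alpha\epsilon^2}\big(H+S(G+\epsilon)\big).$$

With no promise on the value of memory, the rate is

$$\frac{SA\,\big(1+(1-\alpha)S\big)}{\alpha(1-\gamma)^3\epsilon^2}.$$

As $\alpha\to1$, this becomes the risk-neutral rate of Azar, Munos, and Kappen (2013). When $G=0$, a term $S^2AH^2/(\alpha\epsilon)$ remains. Terms of order $S^2A/\epsilon$ also occur in risk-neutral upper bounds (Dann et al. 2019). With a generative model they can be avoided for the mean (Li et al. 2020), but here they cannot.

Finally, we consider exploration. In each of $K\ge2$ episodes, the learner follows a stationary policy $\pi_j$ from $s_0$, and the episode ends after each step with probability $1-\gamma$. The regret is $\sum_j(J^{\rm st}-J(\pi_j))$.

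**Theorem 4 (Optimism).** *Algorithm 3 has expected regret*

$$\tilde O\Big(HS\sqrt{AK/\alpha}+HSA(S+H)/\alpha\Big).$$

*If $S\ge450$, $H\ge10D$ and $K\ge S^2A/(\alpha(1-\alpha))$, then every learner has expected regret at least $C^{-1}HS\sqrt{(1-\alpha)AK/\alpha}$ in some MDP.*

For $\alpha$ bounded away from 1, the leading terms agree up to logarithms.

## Algorithms

The first two algorithms draw $n$ samples from each state-action pair, so $N=SAn$. We write $(\hat P,\hat R)$ for the empirical model.

**Algorithm 1 (Rounded budget).**

1. Take $M$ equally spaced points from $0$ to $H$. In (2), round $b_{t+1}$ up to this grid. This defines a finite MDP on the pairs $(s,b)$, with costs $\ell_t$.
2. Solve its empirical version, reusing each sample $(r,s')$ for every $b$. Let $\hat V$ be the optimal cost.
3. Return the greedy policy, started at a grid point that maximizes $b-\hat V(s_0,b)/\alpha$.

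**Algorithm 2 (Plug-in).** Return a stationary policy with the largest CVaR in $(\hat P,\hat R)$.

**Algorithm 3 (Optimism).** Let $T=\lceil H\ln(KH)\rceil$ and $B=2(S+\ln(2SAK^2T))$. Record only the first $T$ steps of each episode. Before episode $j$:

1. Let $n_j(s,a)$ be the number of recorded visits to $(s,a)$.
2. Call a model $(\tilde P,\tilde R)$ plausible if $h(\tilde P,\hat P)^2$ and $\bar h(\tilde R,\hat R)^2$ are at most $B/n_j(s,a)$ at every pair with $n_j(s,a)>0$.
3. Choose a plausible model and a stationary policy $\pi_j$ that jointly maximize CVaR to within $1/K$.

Algorithms 2 and 3 establish statistical rates. We do not claim that their planning steps are efficient.

## Related Work

**Learning CVaR policies.** Bastani et al. (2022) gave regret bounds for static CVaR. Wang, Kallus, and Sun (2023) obtained the leading term $\sqrt{SAK/\alpha}$ for normalized returns under a continuity assumption, which Chen (2026) removed. Chávez and Li (2026) give generative-model bounds linear in $S$, and Muni et al. (2026) analyze rounded budgets under discounting. All of these return augmented policies. Theorem 1 shows that a linear dependence on $S$ is impossible without such memory.

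**Limits of Markov policies.** Lim and Malik (2022) show that CVaR-greedy action selection need not be optimal. Marthe, Garivier, and Vernade (2023) show that exponential utilities are essentially the only criteria that such a recursion optimizes. Their tractability, and hence the substance of Theorem 2(a), is known (Howard and Matheson 1972; Fei et al. 2020). Littman (1994) shows that memoryless policies under partial observation are hard to compute. These negative results concern planning in a known model, whereas ours concern information.

**Quadratic lower bounds.** Jin et al. (2020) prove an $S^2A$ bound for reward-free exploration, where all reward functions must be served at once. Here there is a single known objective. Statistical gaps between proper and improper learning are known in classification (Daniely and Shalev-Shwartz 2014).

**Techniques.** The relay game adapts two-prover games and their list-decoding analysis (see Khot 2002). Bogdanov, Obata, and Trevisan (2002) used the fact that satisfiable and random sparse linear systems look alike locally. The comparison with an erasure channel follows information percolation (Polyanskiy and Wu 2020). Lemma 2 adapts the total-variance argument of Azar, Munos, and Kappen (2013).

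## Conclusion

Learning a CVaR policy quickly requires a policy with $\Theta(1/\epsilon)$ memory states, even in MDPs with a stationary optimal policy. Unbounded memory is needed for every rank-dependent criterion other than exponential utility and the mean. If a stationary policy is required, the plug-in rule and optimism attain the best possible rates up to logarithms.

Two questions remain open: how the memory threshold depends on $H$, and whether $C_M$ can be made polynomial in $M$.

## Appendix

### Theoretical Analysis

#### Proof of Proposition 1

Let $q(\cdot\mid u,w,\mu)$ be the law of the response. For $z\in\mathbb Z_k$, put

$$p_u(z)=\frac1k\sum_c\sum_\mu q(c\mid u,z-c,\mu).$$

Substituting $w=z-c$ shows that $\sum_zp_u(z)=M$. Condition on the play through step 3 and on $j$. The context is still uniform, so the response is correct with probability at most $p_{e_j}(y_j)$. Equality holds if $M=1$.

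(a) The lists $L_u=\{z:p_u(z)\ge1/2\}$ have size at most $2M=k/2$. On a frustrated arm, the edge is uncovered with probability at least $1/4$. In that case, whichever $y$ is chosen, $y_j\notin L_{e_j}$ with probability at least $1/4$. The response is then wrong with probability at least $1/2$.

(b) Each $p_u$ is now a probability distribution. Draw $x_u\sim p_u$ independently of the play. Then

$$\mathrm{err}=\mathbb P(y_j\ne x_{e_j})\ge\tfrac12\,\mathbb P(x|_e\notin\theta).$$

A uniform pattern misses $x|_e$ with probability $1/2$. A frustrated table misses it on at least a quarter of the edges, as one sees from the lists $\{x_u\}$. This proves the lower bound.

The honest player can err only if $x|_e\notin\theta$ for its own labeling $x$, which has probability $(1-\eta)/2$. Each $y\in\theta$ then differs from $x|_e$ in exactly one coordinate. ∎

#### Proof of Proposition 2

*Uniform tables are usually frustrated.* Fix the lists. A uniform pattern consists of the $k$ shifts of a uniform vector. So an edge is covered with probability at most $ke^{-d/8}\le1/2$ in the list variant, by Hoeffding's inequality, and at most $2\cdot\frac14$ in the binary variant.

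Apply Hoeffding's inequality over the edges and take a union bound over the lists. A uniform table fails to be frustrated with probability at most $2^{kv}e^{-m/8}\le e^{-v}$.

Under $\mathbb P_0$, let the tables be independent and uniform, each conditioned on being frustrated. Under $\mathbb P_i$, replace table $i$ by the planted table of a uniform labeling.

*Choice of edges.* Put $\varrho=1/(320kd^2)$, and let $\mathcal R$ contain each edge independently with probability $\varrho$. Call $\mathcal R$ acyclic if the bipartite multigraph joining each of its edges to that edge's $d$ entries is a forest.

Suppose first that all entries of all edges are independent and uniform in $[v]$. A cycle through $j\ge1$ edges is specified by those edges and two distinct positions in each. It requires $j$ independent equalities between entries. The expected number of cycles is therefore at most

$$\sum_{j\ge1}(\varrho md^2/v)^j=\sum_{j\ge1}20^{-j}=1/19.$$

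Fix edges for which $\mathcal R$ has a cycle with probability at most $1/19$.

An acyclic $\mathcal R$ can be ordered so that each edge has $d$ distinct vertices, at most one of which appeared earlier. The $d-1$ or more fresh labels make its planted pattern uniform and independent of the earlier ones. So a random planted table is exactly uniform on an acyclic $\mathcal R$.

*What the samples reveal.* Fix $i$. Put $\lambda=m\varrho^2/(2\tau\eta^2)$, so that the hypothesis reads $N\le I\lambda/10$. Draw an infinite sequence of outcomes for each pair in advance. Let $n\sim\mathrm{Poisson}(\lambda)$ be independent of everything else, and let $X$ be the first $n$ outcomes of arm $i$.

Given the table, the question counts in $X$ are independent across edges, and independent of the other outcomes. The counts for edge $e$ have a law $\nu_\theta$ that depends only on $\theta=\theta_{i,e}$. We claim that

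$$\nu_\theta=(1-\varrho)\nu+\varrho\,\nu'_\theta\tag{4}$$

for some laws $\nu'_\theta$ and a law $\nu$ that does not depend on $\theta$.

Each edge receives $a=\lambda\tau/m=\varrho^2/(2\eta^2)$ questions on average. In the list variant, it receives none with probability at least $1-a\ge1-\varrho$, which gives (4).

In the binary variant, the two counts are independent Poisson variables with means $a(1\pm\eta)/2$, and changing $\theta$ swaps the means. The Hellinger formula for Poisson laws gives

$$h^2\le a\big(\sqrt{1+\eta}-\sqrt{1-\eta}\big)^2\le2a\eta^2=\varrho^2.$$

Total variation is at most $h$, which again gives (4).

By (4), $X$ can be generated from $\mathcal R$ and the restriction of the table to $\mathcal R$. Its laws under $\mathbb P_0$ and $\mathbb P_i$ are thus within $1/19+e^{-v}$ in total variation.

*Adaptivity.* Let $N_i$ be the number of queries to arm $i$, and let $E_i=\{\hat\pi[i]>1/2\}$. The event $E_i\cup\{N_i>n\}$ is determined by $X$, the outcomes of the other pairs, and the learner's randomness. Also,

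$$\mathbb P_0(N_i>n)\le\mathbb E_0N_i\cdot\mathbb E\frac1{n+1}\le\frac{\mathbb E_0N_i}\lambda.$$

The events $E_i$ are disjoint, so

$$\frac1I\sum_i\mathbb P_i(E_i)\le\frac1I+\frac N{I\lambda}+\frac1{19}+e^{-v}\le\frac14+\frac1{10}+\frac1{19}+e^{-3}<\frac12.$$

Each $\mathbb P_i$ is a mixture of needle instances, and the claim follows. ∎

#### Common parts of the embeddings

A *selector* for $n\ge2$ options is a deterministic $A$-ary tree that makes the choice in exactly $\lceil\log_An\rceil$ steps. It has at most $2n$ states, and a single state if $n=2$. Spare actions duplicate other actions.

In every embedding, a selector leads from $s_0$ to one of $\lfloor S/6\rfloor$ *leaves* in $D_0\le D$ steps. The arms are the $I=A\lfloor S/6\rfloor$ leaf-action pairs. This uses at most $S/2$ states. Any states left unused are unreachable.

In discounted embeddings, rewards equal $1/2$ unless stated otherwise, and the *sink* is an absorbing state. The game will be started with probability at most $\alpha(1-\alpha)$, and otherwise $Z=H/2$. Then $b=H/2$ is a maximizer in (1) for every policy, so

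$$J(\pi)=\tfrac H2-\tfrac1\alpha\mathbb E\big(\tfrac H2-Z\big)^+.\tag{5}$$

#### Proof of Theorem 1

**(a)** Use the list variant with $k=4M$ and $\tau=\alpha(1-\alpha)$. An arm that does not start the game leads to the sink. For $0\le c<k$, let $z_c=\frac13+\frac c{3k}$. Let $p=1+\lceil\log_Ak\rceil$.

- Each question is the root of a selector for $y$. Its last transition performs step 4 and enters a context state $(u,w,c)$.
- The context state pays $\frac12(1-\gamma^pz_c)$ and moves to $(u,w)$, which is the root of a selector for $\hat c$.
- With probability $1-z_{\hat c}/2$, the last transition of that selector enters a prize state, which pays $\frac12(1+z_{\hat c})$ and moves to the sink. Otherwise it enters the sink directly.

These parts use at most $32k^{d+1}v+3k^2v+k+1\le40k^{d+1}v$ states. We take $v=\lfloor S/(80k^{d+1})\rfloor$, which is at least 3 since $S\ge C_M$. Response states are reached at a fixed time, so an $M$-state controller relays $M$ messages.

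The prize is paid at a fixed time $t\le3D+2\le H/2$, so $\gamma^t\ge1/2$. The context state is visited $p$ steps earlier. When the game is played,

$$Z-\tfrac H2=\tfrac12\gamma^t\big(z_{\hat c}\mathbf 1\{\text{prize}\}-z_c\big).$$

By (5),

$$J(\pi)=\tfrac H2-\tfrac12(1-\alpha)\gamma^t\,\mathbb E\Big[z_c-\big(1-\tfrac{z_{\hat c}}2\big)\min(z_c,z_{\hat c})\Big].$$

Compare the bracket with its value at $\hat c=c$. If $z_{\hat c}>z_c$, it is larger by $z_c(z_{\hat c}-z_c)/2$. If $z_{\hat c}<z_c$, it is larger by $(z_c-z_{\hat c})(1-(z_c+z_{\hat c})/2)$. Both amounts are at least $1/(18k)$.

In a needle instance, the honest policy therefore attains $J^\star$. By Proposition 1(a), every $M$-state controller satisfies

$$J^\star-J(\pi)\ge\frac{1-\alpha}{72k}\,\mathrm{err}\ge\frac{(1-\alpha)(1-\pi[i])}{9216\,M}.$$

So an $\epsilon$-optimal controller has $\pi[i]>1/2$. Proposition 2 now gives the bound, because $I\ge SA/12$, $v\ge S/(160k^{d+1})$ and $\tau\le\alpha$.

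**(b)** Let $\Delta\le\epsilon/(4H)$ be the mesh of the grid. On every trajectory, the rounded process satisfies

$$(b_0-Z)^+\le\sum_t\gamma^t\ell_t\le(b_0+H\Delta-Z)^+.\tag{6}$$

The left inequality follows from (3), since budgets are rounded up.

For the right one, suppose $\ell_T>0$. Then $b_{T+1}=H$. No earlier budget was zero, because a zero budget stays zero and incurs no cost. Hence $\ell_t+\gamma b_{t+1}\le b_t-r_t+\Delta$ for all $t\le T$. Summing gives

$$\sum_{t\le T}\gamma^t\ell_t\le b_0+H\Delta-\sum_{t\le T}\gamma^tr_t-\gamma^{T+1}H\le b_0+H\Delta-Z.$$

This holds for every $T$ with $\ell_T>0$, which proves (6).

Let $V$ be the optimal cost in the rounded MDP. Take any policy, with maximizer $b^*$ in (1). If $b^*\ge H\Delta$, apply (6) at the largest grid point not exceeding $b^*-H\Delta$. Otherwise use $b=0$, noting that $V(s_0,0)=0$ and $J\le b^*$. In both cases we obtain

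$$\max_b\{b-V(s_0,b)/\alpha\}\ge J^\star-(H+1)\Delta\ge J^\star-\epsilon/2.$$

Put $\xi=H\sqrt{\ln(2SAM/\delta)/(2n)}$. By Hoeffding's inequality, with probability $1-\delta$ the empirical mean of $\ell+\gamma V(s',b')$ is within $\xi$ of its expectation for all $(s,b,a)$.

By contraction, the empirical optimal action values are then within $H\xi$ of the true ones. So the greedy policy has cost at most $V+2H^2\xi$, and the choice of the initial budget loses at most $2H\xi/\alpha$. The left side of (6) gives $J\ge J^\star-\epsilon/2-4H^2\xi/\alpha\ge J^\star-\epsilon$. ∎

#### Proof of Theorem 2

**(a)** Suppose $\rho$ is an affine function of $\mathbb Ee^{\lambda Z}$. For a stationary policy, $W^\pi(s)=\mathbb E_se^{\lambda Z}$ satisfies $W^\pi(s)=\mathbb E[e^{\lambda r}W^\pi(s')]$. Since $e^{\lambda r}>0$, backward induction gives a stationary policy $\pi^*$ that is optimal among all policies. Let $\hat\pi$ be its analogue in the empirical model with $n$ samples per pair.

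For $\pi\in\{\pi^*,\hat\pi\}$, the true values $W^\pi$ on a layer are independent of the samples from the previous layer. With probability $1-\delta$, Hoeffding's inequality thus bounds all one-step errors by $\xi=e^{|\lambda|}\sqrt{\ln(4SA/\delta)/(2n)}$.

Unrolling the recursion shows that both policies are evaluated to within $Le^{|\lambda|}\xi$, which proves the claim. For the mean, replace products by sums.

**(b)** Let $k=4M$, and take $F,\phi,z_c,Y_c$ and $\Delta$ from Lemma 1. Use the states of Theorem 1(a), without discounting and with the following rewards.

- A context state pays $z_c$.
- Response $\hat c$ always leads to a terminal state that pays an independent draw of $Y_{\hat c}$.
- The sink pays a draw from a law $F_0$ and terminates.
- All other rewards are zero.

This MDP has at most $3D+3\le6D$ layers. Define $F_0$ by

$$(1-\tau)F_0+\frac\tau k\sum_c\mathrm{Law}(z_c+Y_c)=F.$$

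Since $F$ has full support on its grid, $F_0$ is a probability law for small $\tau$. The return of any policy has law

$$F+\tau\sum_{c\ne\hat c}\mathbb P(c,\hat c)\big[\mathrm{Law}(z_c+Y_{\hat c})-\mathrm{Law}(z_c+Y_c)\big].$$

The perturbation has $\ell_1$ norm at most $2\tau\,\mathrm{err}$, and its integral against $\phi$ is at most $-\tau\Delta\,\mathrm{err}$. By Lemma 1(i), we can fix $\tau>0$, depending only on $\rho$ and $M$, such that every policy satisfies

$$\rho\le\rho(F)-\tfrac12\tau\Delta\,\mathrm{err}.$$

The honest policy attains $\rho(F)$, so it is optimal. Take $\epsilon=\tau\Delta/200$. By Proposition 1(a), an $\epsilon$-optimal $M$-state controller has $\pi[i]>1/2$. Proposition 2 completes the proof. ∎

#### Proof of Theorem 3

**(a)** Let $\Psi^\pi(s,b)=\mathbb E^\pi_s(b-Z)^+$, and let $\Psi$ be its infimum over all policies. The function $\Psi$ is 1-Lipschitz in $b$ and solves the Bellman optimality equation for the costs $\ell_t$.

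*Concentration.* Let $\kappa_1=C_1\ln(2SAn/\delta)/n$ for a large universal $C_1$, and let $\kappa_2=2(S+\ln(3SA/\delta))/n$. With probability $1-\delta$, the following hold at every pair:

1. $\bar h(\hat R,R)^2\le\kappa_1$.
2. $|(\hat P-P)V|\le2\sqrt{\kappa_2\mathrm{Var}_{\hat P}V}+H\kappa_2$ for every function $V$ from states to $[0,H]$.
3. The same inequality holds with $\kappa_1$ in place of $\kappa_2$ for $V=\Psi(\cdot,b)$ and every $b\in[0,H]$.

The first two follow from Lemma 4. For the third we use the empirical Bernstein inequality (Maurer and Pontil 2009). It says that the mean of $n$ i.i.d. variables in $[0,1]$, with sample variance $V_n$, has one-sided error at most $\sqrt{2V_n\ln(2/\delta)/n}+7\ln(2/\delta)/(3(n-1))$ with probability $1-\delta$. Apply it at $n+1$ equally spaced budgets. Moving to the nearest one changes means and standard deviations by at most $H/n$.

For $C$ large enough, the hypothesis on $N$ gives

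$$\kappa_1\le\frac{\alpha\epsilon^2}{10^6H^3},\qquad\kappa_2\le\frac{\alpha\epsilon^2}{10^6H^2(G+\epsilon)}.\tag{7}$$

*Good policies are evaluated accurately.* Take any stationary $\pi$ and any initial budget $b$. Let $X$ and $\hat X$ be the values of $\mathbb E(b-Z)^+$ in the models $(P,R)$ and $(\hat P,R)$. Define

$$\mathrm{gap}_t=\mathbb E_P[\ell_t+\gamma\Psi(s_{t+1},b_{t+1})\mid s_t,b_t]-\Psi(s_t,b_t)\ge0,$$

$$\Gamma=X-\Psi(s_0,b),\qquad\hat\Gamma=\mathbb E_{\hat P}\sum_t\gamma^t\mathrm{gap}_t.$$

Apply Lemma 2 twice, with $Q=\hat P$. First take $V=\Psi$ and $\chi_t=\ell_t$, so that the slack is $\mathrm{gap}_t$. Then take $V=\Psi^\pi-\Psi$ and $\chi_t=\mathrm{gap}_t$, so that the slack is zero.

For $0<\lambda\le1/2$ we have $6H\sqrt{\kappa y}+10H^2\kappa\le\lambda y+14H^2\kappa/\lambda$. So for $\lambda_1,\lambda_2\in(0,1/2]$,

$$|\hat X-\Psi(s_0,b)-\hat\Gamma|\le\lambda_1\hat X+\frac{14H^2\kappa_1}{\lambda_1},\qquad|\hat\Gamma-\Gamma|\le\lambda_2\hat\Gamma+\frac{14H^2\kappa_2}{\lambda_2}.$$

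Substitute $\hat\Gamma\le\Gamma+|\hat\Gamma-\Gamma|$ and $\hat X\le X+|\hat X-X|$, and rearrange:

$$|\hat X-X|\le2\lambda_1X+4\lambda_2\Gamma+56H^2\Big(\frac{\kappa_1}{\lambda_1}+\frac{\kappa_2}{\lambda_2}\Big).$$

Let $x(\pi,b)=J^\star-(b-X/\alpha)\ge0$. Then $X\le\alpha(H+x)$. Also $\Gamma\le\alpha x$, because $b-\Psi(s_0,b)/\alpha\le J^\star$. Choose $\lambda_1=\epsilon/(100H)$ and $\lambda_2=\epsilon/(100(G+\epsilon))$, so that $\lambda_1\le2\lambda_2$. By (7),

$$\frac{|\hat X-X|}\alpha\le\frac\epsilon{10}\Big(1+\frac{x(\pi,b)}{G+\epsilon}\Big)\quad\text{for all stationary }\pi\text{ and all }b.\tag{8}$$

*The output is good.* By Lemma 3 and (7), replacing $\hat R$ by $R$ changes the CVaR of every stationary policy by at most $\epsilon/4$. So $\hat\pi$ is $\epsilon/2$-optimal among stationary policies in $(\hat P,R)$. Let $\hat b$ be its maximizer in (1) in that model.

Put $\hat x=x(\hat\pi,\hat b)$ and $x^*=J^\star-J^{\rm st}$. Then $x^*\le\min(G,\hat x)$. Apply (8) to $(\hat\pi,\hat b)$, and to an optimal stationary policy with its true maximizer. This gives

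$$\hat x-x^*\le\frac\epsilon2+\frac\epsilon5+\Big(\frac\epsilon5+\frac{\hat x-x^*}{10}\Big).$$

Hence $\hat x-x^*\le\epsilon$, and $J(\hat\pi)\ge J^\star-\hat x\ge J^{\rm st}-\epsilon$.

**(b)** It suffices to prove the two terms separately.

*The quadratic term.* Use the binary variant with $v=\lfloor S/150\rfloor\ge3$, and a parameter $\beta\le\alpha(1-\alpha)$.

- An arm stays at its leaf with probability $\gamma$, starts the game with probability $\tau=\beta/H$, and otherwise enters the sink.
- A question is a single state, from which the play enters a context state $(u,w,c)$.
- The context state pays 1 if $c=0$ and 0 if $c=1$. It repeats with probability $\gamma$, and otherwise moves to $(u,w)$.
- Response 0 leads to an absorbing state with reward $1/4$. Response 1 leads to an absorbing state with reward 0 or 1, each with probability $1/2$.

These parts use $70v+4\le S/2$ states.

Suppose the context state is entered at time $t$ and occupied for $T\ge1$ steps. Put $W=\gamma^T$, $a=1-W$ and $z=\gamma W$. Then

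$$Z-\tfrac H2=\tfrac H2\gamma^t\big((-1)^ca+zY\big),$$

where $Y=-1/2$ after response 0, and $Y$ is a fair sign after response 1. Given $W$, the expected negative part of $(-1)^ca+zY$ is as follows.

| Context | Response 0 | Response 1 | Cost of an error |
|---|---|---|---|
| $c=0$ | $(z/2-a)^+$ | $\frac12(z-a)^+$ | $\frac12\big(\min(a,z-a)\big)^+$ |
| $c=1$ | $a+z/2$ | $\frac12(a+z)+\frac12(a-z)^+$ | $\frac12\min(a,z)$ |

So $\hat c=c$ is optimal for every $W$. Let $\Delta_0\le\Delta_1$ be the expectations of the two error costs.

We have $x\le\mathbb P(W\le x)\le x/\gamma$ for $0<x<1$, and $\gamma\ge0.9$. Thus $\mathbb P(0.7<W\le0.9)\ge0.12$. On that event $\min(a,z-a)\ge0.1$, so $\Delta_0\ge0.006$.

To equalize the costs, divert a play with $c=1$ to the sink with probability $1-\Delta_0/\Delta_1$, just before its context state. For a stationary policy, $\mathrm{err}$ still refers to the game without diversion.

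The laws of $t$, $c$, $W$ and the diversion do not depend on the policy. By (5), $J^\star$ is therefore attained by always responding $c$.

Under a stationary policy, the play is independent of the waiting times. Moreover, $\omega:=\mathbb E\gamma^t=\gamma^{D_0+2}/(1+\gamma)\ge0.35$. Hence

$$J(\pi)=J^\star-\Lambda\,\mathrm{err},\qquad\Lambda=\frac{H\beta\omega\Delta_0}{2\alpha}\ge\frac{H\beta}{1000\,\alpha}.$$

Choose $\beta$ so that $\Lambda=20\epsilon+10^{-4}G$. The bounds on $\epsilon$ and $G$ ensure that $\beta\le\alpha(1-\alpha)$. Set $\eta=20\epsilon/\Lambda$.

By Proposition 1(b), a needle instance has value of memory $\Lambda(1-\eta)/4\le G$, and every stationary policy satisfies $J^{\rm st}-J(\pi)\ge2.5\,\epsilon(1-\pi[i])$. Success therefore forces $\hat\pi[i]>1/2$. Since $\tau\eta^2\le4\cdot10^5\alpha\epsilon^2/(H^2\Lambda)$, Proposition 2 gives

$$N\ge\frac{S^2AH^2(G+\epsilon)}{C\alpha\epsilon^2}.$$

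*The linear term.* This is the usual best-arm argument. Keep the leaves and their self-loops. Let each arm enter an absorbing state with reward 0 with probability $\tau=\alpha/(2H)$, and the sink with the remaining probability. In instance $i$, lower this probability to $\tau(1-\eta)$ for arm $i$, where $\eta=30\epsilon/H$.

Now $Z\le H/2$ and $\mathbb P(Z<H/2)\le\alpha$. So (5) holds, $J$ is an increasing affine function of the mean, and the value of memory is zero. A stationary policy loses

$$\frac{H\omega\eta(1-\pi[i])}{4\gamma}\ge2.5\,\epsilon(1-\pi[i]).$$

One query to arm $i$ contributes at most $3\tau\eta^2$ to the KL divergence of the unmodified MDP from instance $i$, by the $\chi^2$ bound. By the chain rule and the inequalities of Pinsker and Jensen, the success probability averaged over $i$ is at most $1/I+\sqrt{3\tau\eta^2N/(2I)}$. This is at most $1/2$ unless

$$N>\frac I{24\tau\eta^2}\ge\frac{SAH^3}{C\alpha\epsilon^2}.\qquad∎$$

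#### Proof of Theorem 4

*Upper bound.* Apply Lemma 4 with a union bound over the pairs and over all counts up to $KT$. With probability at least $1-1/K$, the true model is always plausible. The failure event adds at most $H$ to the expected regret.

Consider an episode $j$ in which the true model is plausible, and let $(\tilde P,\tilde R)$ be the chosen model. By the triangle inequality, both of its squared distances from the truth are at most $4B/n_j(s,a)$.

If $t<T$ and $n_j(s_t,a_t)\ge T$, put $\kappa_t=\kappa'_t=4B/n_j(s_t,a_t)$. Otherwise put $\kappa_t=0$ and $\kappa'_t=1$. Write $\langle\cdot\rangle$ for expected discounted sums under $\pi_j$ in the model $(P,\tilde R)$.

Let $V$ be the function $\Psi^{\pi_j}$ of the chosen model, and let $b$ be the maximizer in (1) there. Since CVaR is nonnegative, $V(s_0,b)\le\alpha H$. Apply Lemma 2 with $\tilde P$ in the role of $P$, and the true kernel in the role of $Q$. Its hypothesis follows from Lemma 4(iii) and from $|\xi_t|\le H$. For $y=(\langle\ell\rangle-V(s_0,b))^+$, it gives

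$$y\le6\sqrt{H\langle\kappa\rangle(\alpha H+y)}+10H\langle\kappa'\rangle,\quad\text{so}\quad y\le12H\sqrt{\alpha\langle\kappa\rangle}+56H\langle\kappa'\rangle.$$

Changing the kernel thus costs at most $y/\alpha$ in CVaR, and Lemma 3 bounds the cost of changing the rewards. By optimism,

$$J^{\rm st}-J(\pi_j)\le\frac1K+12H\sqrt{\frac{\langle\kappa\rangle}\alpha}+2\sqrt{\frac{H\langle\kappa'\rangle}\alpha}+\frac{57H\langle\kappa'\rangle}\alpha.\tag{9}$$

Step $t$ occurs with probability $\gamma^t$. So $\langle\kappa\rangle$ is the conditional expectation of the sum of $\kappa_t$ over the recorded steps.

A count that is at least $T$ at most doubles in one episode, and $x\le2\ln(1+x)$ on $[0,1]$. Therefore

$$\mathbb E\sum_j\langle\kappa\rangle\le8BSA\ln K.$$

At most $2TSA$ recorded steps have $n_j<T$, and the steps $t\ge T$ contribute at most $H\gamma^T\le1/K$ per episode. So

$$\mathbb E\sum_j\langle\kappa'\rangle\le8BSA\ln K+2TSA+1.$$

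Summing (9) and applying the Cauchy–Schwarz inequality proves the upper bound.

*Lower bound.* Let $\epsilon=c_0HS\sqrt{(1-\alpha)A/(\alpha K)}$ for a small universal $c_0\le10^{-5}$. The assumption on $K$ gives $\epsilon\le10^{-5}(1-\alpha)H$. Suppose the expected regret is at most $K\epsilon/6$ in every MDP.

Simulate the learner, abort after $6KH$ queries, and return a uniformly chosen $\pi_j$. By two applications of Markov's inequality, this succeeds with probability at least $2/3$. For small $c_0$, that contradicts Theorem 3(b) with $G=(1-\alpha)H$. ∎

### Technical lemmas

**Lemma 1.** *Suppose $g$ is not the identity or $U$ is not exponential. For every $k\ge2$ there are a grid $\mathcal X=\{0,1/n,\dots,1\}$, a law $F$ with full support on $\mathcal X$, and a function $\phi$ on $\mathcal X$ with the following properties.*

*(i) For laws $F'$ on $\mathcal X$, $\rho(F')=\rho(F)+\int\phi\,d(F'-F)+o(\|F'-F\|_1)$.*

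*(ii) There are $\Delta>0$, points $z_c\in\mathcal X$ and nonnegative random variables $Y_c$, for $c\in\mathbb Z_k$, such that $z_c+Y_{\hat c}\in\mathcal X$ always, and*

$$\mathbb E\phi(z_c+Y_c)\ge\mathbb E\phi(z_c+Y_{\hat c})+\Delta\quad\text{whenever }\hat c\ne c.$$

*Proof.* Call a number an essential value of $g'$ on an interval if $g'$ lies in each of its neighborhoods on a subset of positive measure. For a continuous nondecreasing $\Phi$ and a step $q$, put

$$a(z)=\big(\Phi(z+q)-\Phi(z),\ \Phi(z+2q)-\Phi(z+q)\big).$$

We first find $\Phi$, a dyadic $q$, and an interval on which $a$ is nonzero and its direction is not constant.

*Case 1: $U$ is not exponential.* Since $\int g'=1$, there is an essential value $g_1>0$ on $(0,1)$. Let $\Phi=g_1U$.

Suppose the direction of $a$ were constant for every $q=2^{-j}$. Then the increments of $U$ on each dyadic grid would form a geometric progression. On each such grid, $U$ would agree with the exponential function determined by $U(0)$, $U(1/2)$ and $U(1)$. By continuity $U$ would be exponential, a contradiction.

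*Case 2: $U$ is exponential and $g$ is not the identity.* Now $g'$ is not almost everywhere constant. So it has distinct essential values $g_1$ on $(1/2,1)$ and $g_2$ on $(0,1/2)$. Let $d\Phi=g_1\,dU$ on $[0,1/2]$ and $d\Phi=g_2\,dU$ on $[1/2,1]$.

Take $q=1/4$, and let $r>0$ be the ratio of successive increments of $U$ at this step. Then $a(0)$, $a(1/4)$ and $a(1/2)$ are positive multiples of $g_1(1,r)$, $(g_1,g_2r)$ and $g_2(1,r)$. Use the interval $[0,1/4]$ if $g_1>0$, and $[1/4,1/2]$ otherwise.

In both cases, continuity gives $k$ dyadic points $z_c$ with distinct unit vectors $a(z_c)/\|a(z_c)\|_2$. Define $Y_c$ on $\{0,q,2q\}$ by

$$\big(\mathbb P(Y_c\ge q),\,\mathbb P(Y_c\ge2q)\big)=\Big(\frac23,\frac13\Big)+\frac{a(z_c)}{4\|a(z_c)\|_2}.$$

This is a valid law, since $a\ge0$. The expectation $\mathbb E\Phi(z_c+Y_{\hat c})$ equals $\Phi(z_c)$ plus the inner product of $a(z_c)$ with the vector defining $Y_{\hat c}$. By the Cauchy–Schwarz inequality, it is uniquely maximized at $\hat c=c$.

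Choose a dyadic grid $x_i=i/n$ containing $1/2$, $q$ and all $z_c$. For a law on this grid with $t_i=\mathbb P(Z>x_i)$,

$$\rho=\sum_{i<n}g(t_i)\big(U(x_{i+1})-U(x_i)\big).$$

Define $F$ by points $1>t_0>\dots>t_{n-1}>0$ at which $g$ is differentiable. Then (i) holds with $\phi(0)=\Phi(0)$ and

$$\phi(x_{i+1})-\phi(x_i)=g'(t_i)\big(U(x_{i+1})-U(x_i)\big).$$

In Case 1, choose all $g'(t_i)$ close to $g_1$. In Case 2, choose $t_i>1/2$ with $g'(t_i)$ close to $g_1$ for $i<n/2$, and $t_i<1/2$ with $g'(t_i)$ close to $g_2$ for the rest. This makes $\phi$ arbitrarily close to $\Phi$ on the grid. The finitely many strict inequalities survive, which gives (ii). ∎

**Lemma 2.** *Fix a stationary policy, reward laws, an initial budget, and two kernels $P$ and $Q$. Write $\langle X\rangle=\mathbb E_Q\sum_t\gamma^tX_t$. Let $V(s,b)\in[0,H]$, and let $\chi_t\ge0$ be a bounded function of $(s_t,b_t,a_t,r_t)$. Assume that*

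$$\mathrm{slack}_t:=\mathbb E_P[\chi_t+\gamma V(s_{t+1},b_{t+1})\mid s_t,b_t]-V(s_t,b_t)\ge0.$$

*Let $\xi_t=\sum_{s'}(Q-P)(s'\mid s_t,a_t)V(s',b_{t+1})$, and let $\sigma_t^2$ be the variance of $V(\cdot,b_{t+1})$ under $Q(\cdot\mid s_t,a_t)$. Suppose $|\xi_t|\le2\sqrt{\kappa_t}\,\sigma_t+H\kappa'_t$, where $0\le\kappa_t\le\kappa'_t$. Then*

$$\big|\langle\chi\rangle-V(s_0,b_0)-\langle\mathrm{slack}\rangle\big|\le6\sqrt{H\langle\kappa\rangle\langle\chi\rangle}+10H\langle\kappa'\rangle.$$

*Proof.* Write $V_t=V(s_t,b_t)$, $\mathbb E_t=\mathbb E_Q[\,\cdot\mid s_t,b_t]$ and $m_t=\mathbb E_tV_{t+1}$. Then

$$\mathrm{slack}_t=\mathbb E_t[\chi_t-\gamma\xi_t]+\gamma m_t-V_t.$$

By telescoping, the left side of the claim equals $\gamma|\langle\xi\rangle|$. This is at most $\mathcal E:=\gamma\langle|\xi|\rangle$.

Since the slack is nonnegative,

$$V_t^2-\gamma m_t^2\le(V_t-\gamma m_t)(V_t+\gamma m_t)\le2H\,\mathbb E_t[\chi_t+\gamma|\xi_t|].$$

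The law of total variance gives $\mathbb E_t\sigma_t^2\le\mathbb E_tV_{t+1}^2-m_t^2$. Hence

$$\gamma\,\mathbb E_t\sigma_t^2\le\gamma\,\mathbb E_tV_{t+1}^2-V_t^2+2H\,\mathbb E_t[\chi_t+\gamma|\xi_t|].$$

Telescoping again yields $\gamma\langle\sigma^2\rangle\le2H(\langle\chi\rangle+\mathcal E)$. By the Cauchy–Schwarz and AM–GM inequalities,

$$\mathcal E\le\sqrt{8H\langle\kappa\rangle(\langle\chi\rangle+\mathcal E)}+H\langle\kappa'\rangle\le\sqrt{8H\langle\kappa\rangle\langle\chi\rangle}+\frac{\mathcal E}2+5H\langle\kappa'\rangle.$$

Rearranging proves the claim. ∎

**Lemma 3.** *Fix a kernel and a stationary policy. For reward laws $R$ and $R'$, let $\bar h_t=\bar h(R(s_t,a_t),R'(s_t,a_t))$ and $\Sigma=\mathbb E\sum_t\gamma^t\bar h_t^2$. The two CVaR values differ by at most $2\sqrt{H\Sigma/\alpha}+\Sigma/\alpha$.*

*Proof.* The law of the state-action path does not depend on the rewards, and the rewards are independent given the path. We change them one at a time.

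At time $t$ we compare $Z=X+\gamma^tr$ with $Z'=X+\gamma^tr'$. Given the path and $X$, let $r$ and $r'$ have CDFs $F$ and $F'$. Let $b$ be a maximizer in (1) for $Z$ with $\mathbb P(Z<b)\le\alpha$, and put $\zeta=(b-X)/\gamma^t$. Then

$$\mathbb E(b-Z')^+-\mathbb E(b-Z)^+=\gamma^t\,\mathbb E\int_0^1(F'-F)(x)\,\mathbf 1\{x<\zeta\}\,dx.$$

Write $F'-F=2\sqrt F(\sqrt{F'}-\sqrt F)+(\sqrt{F'}-\sqrt F)^2$, and note that

$$\mathbb E\int_0^1F(x)\mathbf 1\{x<\zeta\}\,dx\le\mathbb P(r<\zeta)\le\alpha.$$

By the Cauchy–Schwarz inequality, CVaR decreases by at most $\gamma^t\big(2\sqrt{\mathbb E\bar h_t^2/\alpha}+\mathbb E\bar h_t^2/\alpha\big)$.

The rewards from time $T$ on affect CVaR by at most $\gamma^TH$, so we may sum over all $t$. One more use of Cauchy–Schwarz gives the stated bound in one direction. The other follows by symmetry. ∎

**Lemma 4.** *Let $\hat p$ and $\hat R$ be empirical laws of $n$ independent samples from a law $p$ on $S$ points and a law $R$ on $[0,1]$.*

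*(i) With probability at least $1-\delta$, $h(\hat p,p)^2\le2(S+\ln(1/\delta))/n$.*

*(ii) With probability at least $1-\delta$, $\bar h(\hat R,R)^2\le2\ln(2/\delta)/n$.*

*(iii) For all laws $p,q$ and every $V$ with values in $[0,H]$,*

$$|(q-p)V|\le2h(p,q)\sqrt{\mathrm{Var}_qV}+H\,h(p,q)^2.$$

*Proof.* Agrawal (2020) proves that $\mathbb E\exp(t\,\mathrm{KL}(\hat p\|p))\le(1-t/n)^{-(S-1)}$ for $0\le t<n$. Take $t=n/2$, use $h^2\le\mathrm{KL}$, and apply Markov's inequality. This gives (i).

With $S=2$, the same bound shows that $\mathbb E\exp\big(\frac n2(\sqrt{F_{\hat R}(x)}-\sqrt{F_R(x)})^2\big)\le2$ for each $x$. Jensen's inequality over $x\in[0,1]$ gives $\mathbb E\exp(n\bar h^2/2)\le2$, and (ii) follows.

For (iii), sum the identity $p-q=2\sqrt q(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2$ against $V-qV$, and apply the Cauchy–Schwarz inequality to the first term. ∎
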